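# Sharp Minimax Rates for Learning Counterfactual Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $N\times T$ matrix of distributions whose kernel mean embeddings are a Lipschitz function of $r$-dimensional latent row and column factors. Some entries are observed through $n$ measurements each, and a missing entry must be learned in squared maximum mean discrepancy. For entries observed independently with probability $p$, Choi, Feitelberg, Chin, Agarwal and Dwivedi found the minimax risk up to a factor $\log n$, provided that $r>4$ and $T$ lies in a certain window. They left open the other regimes, and whether the term $1/(p\sqrt T)$ in their upper bound is necessary.

We determine the minimax risk up to constant factors for all $N,T,n\ge2$, all $p$ and all $r$. The term $1/(p\sqrt T)$ is not necessary. For a fixed Lipschitz constant, the risk is a nonparametric smoothing rate plus $\frac{\log m}{m}(\frac1n+m^{-2/r})$, where $m=p\min(N,T)\geq 2$. The same rate holds for unknown, comparable propensities that depend on both latent factors. We also determine the minimax risk under confounded staggered adoption. Our estimators use exhaustive search and do not run in polynomial time.

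## 1 Introduction

Many panels record a batch of measurements for each unit and period. Suppose a health authority audits $N$ clinics over $T$ weeks and records the waiting times of $n$ patients at each audit. It would like to know the distribution of waiting times in weeks with no audit, or the distribution a clinic would have had without a new triage policy. In both cases the data take the form

$$
Z_{i,t}=\begin{cases}X_1(i,t),\dots,X_n(i,t)\sim\mu_{i,t}&\text{if }A_{i,t}=1,\\ \text{missing}&\text{if }A_{i,t}=0,\end{cases}\qquad i\in[N],\ t\in[T],
$$

and the target is a distribution $\mu_{i,t}$ with $A_{i,t}=0$.

Choi et al. [1] studied this problem under an $L$-Lipschitz factor model for the kernel mean embeddings, and proposed the estimator kernel-NN. When entries are missing completely at random (MCAR), and under sample-size conditions, its squared error is

$$
\tilde O\Big(a_\star+\frac1{p\sqrt T}\Big),\qquad a_\star=\Big(\frac{L^r}{npN}\Big)^{2/(r+2)}. \tag{1}
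$$

Their Theorem 3 places the minimax risk between $ca_\star$ and $Ca_\star\log n$. It assumes $r>4$, further sample-size conditions, and

$$
\frac{128\log(2N)}{p^2a_\star^2}\le T\le npNa_\star. \tag{2}
$$

They ask for the optimal rate outside this regime, and whether the second term of (1) can be avoided.

### 1.1 Our contributions and related work

- We find the minimax risk up to constants, with no condition relating $N,T,n,p$ and $r$ (Thm. 2). This answers both questions of [1] and covers confounded propensities as well as MCAR.
- We find the minimax risk under staggered adoption, with adoption times that may depend on all latent factors (Thm. 1). For this design [1] gives only an upper bound.
- We identify the exact cost of not knowing the latent factors. For fixed $L$ it decreases like $1/n$ until it reaches a floor of order $m^{-1-2/r}\log m$. We know of no earlier upper or lower bound containing this floor.
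- We give a recursive selection rule that attains this cost (Prop. 1). Both upper bounds follow from it.

**Distributional matrix completion.** The model and the questions come from [1]. So do the two-point submodel and the product bumps in our lower bounds. Feitelberg et al. [4] study nearest neighbors in Wasserstein distance. Wang and Wong [14] study kernel embeddings of low Tucker rank, which is a different model class.

**Graphons and biclustering.** For scalar entries and constant noise, the sum of a smoothing rate and a clustering rate $\log m/m$ is familiar from Gao, Lu and Zhou [6]; see also [2, 5, 9]. The idea of searching over latent labels is also taken from this literature. The closest result with missing entries is that of Gao, Lu, Ma and Zhou [5]. For entries bounded by one and noise variance $\sigma^2$, their upper bound scales with $1\vee\sigma^2$ and their lower bound with $\sigma^2$. Here $\sigma^2\asymp1/n$, so these differ by a factor $n$. In our model neither scaling gives the correct latent cost for all $n$.

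**Factor models and nearest neighbors.** Yu [16], with observed column factors, and Sadhukhan, Paul and Dwivedi [11], with none, attain the two-sided smoothing rate for scalar matrices in a range of aspect ratios. Yu also describes the transition between one-sided and two-sided smoothing. Yan and Wainwright [15] give optimal entrywise guarantees under staggered adoption for low-rank matrices.

**Techniques.** Our proof uses hold-out selection [8] and the double differencing behind doubly robust nearest neighbors [3]. It reduces a residual repeatedly with fresh samples, as in Gross's golfing scheme [7]. One step is a Rademacher bound in the spirit of [12].

### 1.2 Organization

Sec. 2 gives the model, Sec. 3 the algorithm and Sec. 4 the results. The proofs are in the appendices.

**Notation.** The constants $c,C>0$, and those implicit in $\lesssim$ and $\asymp$, depend only on $r$ and on the propensity ratio $\kappa$ defined below. We write $e=(i,t)$ for an entry. For a matrix $X$ with entries in a Hilbert space, put

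$$
\|X\|^2=\sum_e\|X_e\|^2,\qquad \|X\|_\Omega^2=\sum_{e\in\Omega}\|X_e\|^2,\qquad \|X\|_\infty=\max_e\|X_e\|.
$$

The quantity $\|X\|_{\rm av}^2$ is $\|X\|^2$ divided by the number of entries. A *rectangle* is a nonempty set $I\times J\subset[N]\times[T]$. The *$k$-grid* is the partition of $[-1,1]^r$ into $k^r$ congruent cubes, called cells.

## 2 Background and problem set-up

### 2.1 Kernel mean embeddings and the estimand

Let $\mathbf k(x,y)=\exp(-\|x-y\|_2^2/2)$ on $[-1,1]^d$, with reproducing kernel Hilbert space $\mathcal H$. We identify a distribution $\mu$ with its embedding $\int\mathbf k(x,\cdot)\,d\mu(x)$, so that $\|\mu-\mu'\|$ is the maximum mean discrepancy. The embeddings form a compact convex subset $\mathcal K$ of the unit ball.

The risk of an estimate of the missing entry $e$ is $\mathbb E\|\hat\mu-\mu_e\|^2$. The expectation includes the latent factors. We allow randomized estimators, since averaging over the randomization stays in $\mathcal K$ and does not increase the risk.

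### 2.2 Modeling assumptions

**Assumption 1 (Factor model).** The factors $u_1,\dots,u_N,v_1,\dots,v_T$ are independent and uniform on $[-1,1]^r$, and $\mu_{i,t}=g(u_i,v_t)$ for some $g\in\mathcal M_{r,L}$. Given the factors and the missingness, the measurements are independent with laws $\mu_{i,t}$.

Here $\mathcal M_{r,L}$ is the class used in [1]. It consists of the $\mathcal K$-valued maps whose coefficients in a fixed orthonormal basis of $\mathcal H$ are $L_l$-Lipschitz for the metric $\|u-u'\|_2\vee\|v-v'\|_2$, with $\sum_lL_l^2\le L^2$. Our upper bounds use only the consequence that $g$ is $L$-Lipschitz into $\mathcal H$. We write $\Theta=[\mu_{i,t}]$ and assume $L\ge1$; Remark 1 covers smaller $L$.

We consider two missingness mechanisms.

**Assumption 2 (Staggered adoption).** Fix a set $I_0\subset[N]\setminus\{1\}$ of size $N_0\ge1$ and an integer $1\le T_0<T$. Entry $(i,t)$ is observed if and only if $t\le\tau_i$. The adoption times satisfy $\tau_i\ge T_0$ for all $i$, $\tau_i\ge T$ for $i\in I_0$, and $\tau_1<T$. They may otherwise depend arbitrarily on the latent factors. The target is $\mu_{1,T}$.

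**Assumption 3 (Propensity model).** The target $\mu_{1,1}$ is unobserved. Given the factors, the other entries are observed independently with probabilities $\pi(u_i,v_t)\in[p,\kappa p]$, where $\pi$ is an unknown measurable function.

The case $\kappa=1$ is the MCAR experiment of [1, Thm. 3].

### 2.3 Rate functions

Define

$$
\phi_q(M)=L^2M^{-2/q}+\Big(\frac{L^q}{nM}\Big)^{2/(q+2)},\qquad
\Psi(m)=\frac{\log(3+Lm)}{m}\Big\{\frac1n+\big(1\wedge L^2m^{-2/r}\big)\Big\}.
$$

The first is the rate for Lipschitz regression in $q$ dimensions from $M$ design points with $n$ replicates each. The second will be the cost of the unknown factors. Both are decreasing. For $b\ge1$,

$$
\phi_q(M/b)\le b^2\phi_q(M),\qquad \Psi(m/b)\le b^3\Psi(m),\qquad \Psi(m)\ge 1\wedge m^{-3}. \tag{3}
$$

Dividing $n$ by $b$ multiplies each function by at most $b$.

## 3 The Select algorithm

Our estimators first build long lists of candidate matrices, each containing an accurate candidate. Under Assumption 3, the candidates are nearest neighbor estimates computed from every guess of the discretized latent factors. Under Assumption 2, they are assembled from denoised rows or columns. App. B gives both constructions. The algorithm Select then turns the lists into a single estimate.

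**Samples.** Let $\mathcal F$ be a $\sigma$-field containing the latent factors. An *$(n,p,\kappa)$-sample given $\mathcal F$* consists of a random set $\Omega$ of entries and $n$ measurements at each $e\in\Omega$. Given $\mathcal F$, entries belong to $\Omega$ independently, with probabilities $\pi_e\in[p,\kappa p]$. Given $(\mathcal F,\Omega)$, the measurements are independent with laws $\Theta_e$. We write $Y_e\in\mathcal K$ for their empirical distribution.

**Splitting a sample.** Put each $e\in\Omega$ in a first part with probability $1/2$. Put it in a second part with probability $p/4$ if it entered the first, and with probability $1/2$ otherwise. Give the parts disjoint sets of $\lfloor n/2\rfloor$ measurements.

The first part is an $(\lfloor n/2\rfloor,p/2,\kappa)$-sample. Given $\mathcal F$ and the first part, entries belong to the second independently, with probability $p/4$ or $(\pi_e/4)/(1-\pi_e/2)$. So the second part is conditionally an $(\lfloor n/2\rfloor,p/4,2\kappa)$-sample.

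**Two operations.** Given an $(n,p,\kappa)$-sample, a list $\mathcal L$ and a pilot matrix $\Theta^0$, let

$$
\mathrm{Fit}_\eta(\mathcal L)\in\arg\min_{\Gamma\in\mathcal L}\Big\{\frac1p\|Y-\Gamma\|_\Omega^2+\eta\|\Gamma-\Theta^0\|^2\Big\}.
$$

A matrix is *$\omega$-flat* for a partition of the columns if any two columns in the same group differ by at most $\omega$ in every entry. The definition for rows is the same. To *flatten* a matrix is to project it, in the norm $\|\cdot\|$, onto the closed convex set of $\mathcal K$-valued matrices that are $\omega$-flat for the given partitions.

**Select.** The input is an $(n,p,\kappa)$-sample and, for every rectangle $S$, a finite list $\mathcal L_S$ of $\mathcal K$-valued matrices on $S$. Transpose if necessary so that $N\ge T$. Put $m=pT$ and $\mathcal L=\mathcal L_{[N]\times[T]}$. The constants $\eta,s,m_0,C_0$ depend only on $(r,\kappa)$ and are fixed in App. A.

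**(0) Base case.** If $n<8$ or $m\le m_0L^r$, return $\mathrm{Fit}_0(\mathcal L)$.

**(1) Pilot.** Split the sample, and split the remaining second part twice more, to obtain samples $\mathcal Z_1,\dots,\mathcal Z_4$. Divide the columns into fixed halves of sizes $\lfloor T/2\rfloor$ and $\lceil T/2\rceil$. Run Select separately on each half with $\mathcal Z_1$, and join the outputs into $\Theta^0$.

**(2a) Refinement if $pN<T^{5/4}$.** Put
$$k=\big\lfloor(s/m+32\log m/T)^{-1/r}\big\rfloor,\qquad \omega=2\sqrt rL/k.$$
Call a partition admissible if it has at most $k^r$ groups, each of size at least $T/(2k^r)$. Flatten every member of $\mathcal L$ for every admissible pair of row and column partitions. Return $\mathrm{Fit}_\eta$ of the resulting list, computed from $\mathcal Z_2$.

**(2b) Refinement if $pN\ge T^{5/4}$.** Put $k=\lfloor(m/s)^{1/r}\rfloor$ and $\omega=2\sqrt rL/k$.

1. For each column partition $Q'$ with at most $k^r$ groups, flatten the members of $\mathcal L$ for $Q'$. Apply $\mathrm{Fit}_\eta$ with $\mathcal Z_2$, and call the result $\hat\Theta^{Q'}$.
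2. Using $\mathcal Z_3$, define the distance between columns $t,t'$ as the maximum of $\|Y_{j,t}-Y_{j,t'}\|$ over rows $j$ sampled in both. Set $\tilde\Theta_{i,t}=Y_{i,t'}$, where $t'$ is closest to $t$ among the columns sampled in row $i$. An empty maximum is zero, and an empty row receives a fixed default in $\mathcal K$.
3. Put $\ell=\log(pN)$ and $\lambda=C_0\{\sqrt{\ell/n}+L(\ell/m)^{1/r}\}$. Project each entry of each $\hat\Theta^{Q'}$ onto the ball of radius $\lambda$ around the corresponding entry of $\tilde\Theta$. Return $\mathrm{Fit}_0$ of these matrices, computed from $\mathcal Z_4$.

The algorithm uses $r,L,p$ and $\kappa$, but not the individual propensities.

## 4 Main results

### 4.1 A list-based guarantee for Select

Suppose the lists are $\mathcal F$-measurable. We call the input *local* if the following holds for every rectangle $S=I\times J$. Taken together, the factors $u_I,v_J$, the lists $\mathcal L_{S'}$ for $S'\subset S$, and the sample restricted to $S$ are independent of $(u_i)_{i\notin I},(v_t)_{t\notin J}$.

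**Proposition 1 (List-based guarantee).** *Let Assumption 1 hold, with $N\ge T$ and $m=pT$. Suppose the input is local and that, for some $a\ge0$, $B\ge1$ and every rectangle $S$,*

$$
\log|\mathcal L_S|\le BN\log(3+Lm),\qquad 
\mathbb E\min_{\Gamma\in\mathcal L_S}\|\Gamma-\Theta_S\|_{\rm av}^2\le a\Big(\frac{NT}{|S|}\Big)^2. \tag{4}
$$

*Then the output of Select satisfies*

$$
\mathbb E\|\hat\Theta-\Theta\|_{\rm av}^2\le C\Big[a+B\big\{L^2(T\vee pN)^{-2/r}+\Psi(m)\big\}\Big]. \tag{5}
$$

The usual hold-out bound has $\log(3+Lm)/m$ in place of $\Psi(m)$, so it does not improve with $n$. In both applications, the middle term of (5) is dominated by the smoothing rate.

### 4.2 Distributional recovery under staggered adoption

Let $\mathcal R^\star_{\rm stag}$ be the minimax risk, with the supremum taken over $g\in\mathcal M_{r,L}$ and over the mechanisms in Assumption 2. Put

$$
\chi(M,M')=L^2M^{-2/r}+\big\{\phi_r(M)\wedge\phi_{2r}(MM')\big\}.
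$$

**Theorem 1 (Minimax rate under staggered adoption).** *For all $r,d\ge1$, $L\ge1$, $n\ge2$, $1\le N_0<N$ and $1\le T_0<T$,*

$$
\mathcal R^\star_{\rm stag}\asymp1\wedge\Big[\big\{\chi(N_0,T)\wedge\chi(T_0,N)\big\}+\Psi(N_0\wedge T_0)\Big].
$$

For comparison, [1, Cor. 1(b)] gives the upper bound $\tilde O\{(L^r/(nN_0))^{2/(r+2)}+T_0^{-1/2}\}$ under a coverage condition, with adoption depending on the row factors. When $T_0\le N_0$, Thm. 1 replaces $T_0^{-1/2}$ by $\Psi(T_0)\le2\log(3+LT_0)/T_0$. It also shows when smoothing over the other periods, or over the other adopters, improves the first term.

### 4.3 Distributional recovery under a propensity model

Let $\mathcal R^\star$ be the minimax risk over $g\in\mathcal M_{r,L}$ and the propensities in Assumption 3. Put

$$
\Phi(p,N,T)=\phi_r(pN)\wedge\phi_r(pT)\wedge\phi_{2r}(pNT).
$$

**Theorem 2 (Minimax rate in every regime).** *For all $r,d\ge1$, $L\ge1$, $n,N,T\ge2$, $p\in(0,1]$ and $\kappa\ge1$,*

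$$
\mathcal R^\star\asymp1\wedge\Big[\Phi(p,N,T)+\Psi\big(p(N\wedge T)\big)\Big].
$$

The three terms in $\Phi$ correspond to averaging within the target column, within the target row, and over both directions.

**Remark 1.** For fixed $L<1$, both theorems hold with constants that also depend on $L$. The upper bounds follow from $\mathcal M_{r,L}\subset\mathcal M_{r,1}$. For the lower bounds, take the constructions of App. C for Lipschitz constant one and multiply their amplitudes by $L$.

### 4.4 Regimes of the optimal rate

The next statement follows by comparing exponents in Thm. 2.

**Corollary 1 (Phase transitions).** *Fix $L$ and $p$, and let $2\le T\le N$. Constants may depend on the fixed parameters.*

*(a) If $n$ is fixed, $r\ge2$ and $T=\lfloor N^\gamma\rfloor$, then*

$$
\mathcal R^\star\asymp\begin{cases}
T^{-1}\log T,&0<\gamma\le\frac2{r+2},\\[2pt]
N^{-2/(r+2)},&\frac2{r+2}<\gamma\le\frac r{r+2},\\[2pt]
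(NT)^{-1/(r+1)},&\frac r{r+2}<\gamma\le1.
\end{cases}
$$

*For $r=1$ the rate is $T^{-1}\log T$ throughout.*

*(b) If $n\ge N^{2/r}$, then $\mathcal R^\star\asymp N^{-2/r}+T^{-1-2/r}\log T$.*

The window (2) covers only the part $\gamma>4/(r+2)$ of the middle regime in (a). Under the conditions of [1, Thm. 3] and $L\geq1$, one has $\phi_r(pN)\lesssim a_\star$ and $\Psi(p(N\wedge T))\lesssim a_\star^2$. Thm. 2 therefore also removes the factor $\log n$ there.

For $T\le N$, the ratio of $\Psi(pT)$ to $1/(p\sqrt T)$ is at most $2\log(3+LpT)/\sqrt T$. So the second term of (1) is avoidable. For fixed $L$, consistent estimation is possible exactly when $p(N\wedge T)\to\infty$, whereas the bound (1) needs $p^2T\to\infty$.

### 4.5 Proof strategy of Prop. 1

A union bound over a list transfers accuracy from sampled to unsampled entries. Its cost is proportional to the squared range of the errors. We need to reduce that range from a constant to about $Lm^{-1/r}$.

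Let $\Delta$ be the error of a flat candidate. Let $P$ average over the true row groups and $Q'$ over the candidate's column groups. The double difference $(\mathrm{Id}-P)\Delta(\mathrm{Id}-Q')$ has range at most $4\omega$, even when the candidate's groups are wrong. The union bound is therefore cheap on this part.

The rest of $\Delta$ consists of group averages. Because of the penalty in $\mathrm{Fit}_\eta$, it is enough to control their correlation with one fixed matrix, the error of the pilot. This costs a small fraction of the pilot's risk. The pilot's rate is worse than the target rate by only a constant factor, so an induction closes.

## 5 Discussion

Thms. 1 and 2 settle the statistical rates for the Lipschitz class of [1] under its two main missingness patterns. Our estimators take exponential time, and we do not claim that kernel-NN or any other efficient method attains these rates in general. Nor do we replace the instance-wise bound [1, Prop. 1], which covers general patterns and needs no smoothness. Efficient computation, adaptation to $r$ and $L$, and dependent column factors are not addressed here.

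## Appendix A. Proof of Prop. 1: List-based guarantee

We use Chernoff's bound in the following form: a sum of independent Bernoulli variables with mean $\nu$ falls below $\nu/2$ with probability at most $\exp(-\nu/8)$. We identify a partition with the orthogonal projection matrix that averages within its groups. Row partitions act on the left and column partitions on the right.

We need three lemmas, proved in Apps. A.1–A.3. In the first two, $\Theta$ and $\Theta^0$ are fixed $\mathcal K$-valued matrices and only an $(n,p,\kappa)$-sample is random. Put

$$
D=\Theta-\Theta^0,\qquad W_e=\big(1-\mathbf 1\{e\in\Omega\}/\pi_e\big)D_e.
$$

The entries of $W$ are independent and centered, and $\mathbb E\|W_e\|^2\le\|D_e\|^2/p$.

**Lemma A.1 (Selection from a fixed list).** *Let $\mathcal L=\{\Gamma^1,\dots,\Gamma^M\}$ be a fixed list and let $\omega>0$. Put*

$$
\Delta^j=\Theta-\Gamma^j,\qquad z^2=\min_j\|\Delta^j\|^2+\Big(\frac1n+\omega^2\Big)\frac{\log M}p.
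$$

*(a) If $\|\Delta^j\|_\infty\le\omega$ for all $j$, then $\mathbb E\|\mathrm{Fit}_0(\mathcal L)-\Theta\|^2\le Cz^2$.*

*(b) Write $W=W^1+W^2$, where $W^1$ is the restriction of $W$ to a fixed set of entries. For $j\in[M]$ and $l\in\{1,2\}$, let $P_{jl},Q_{jl}$ be fixed orthogonal projection matrices with*
$$\|(\mathrm{Id}-P_{jl})\Delta^j(\mathrm{Id}-Q_{jl})\|_\infty\le4\omega.$$
*Put $V=\max_j\sum_l(\|P_{jl}W^l\|+\|W^lQ_{jl}\|)$. Then, for $0<\eta\le1$,*

$$
\mathbb E\|\mathrm{Fit}_\eta(\mathcal L)-\Theta\|^2\le8\,\mathbb EV^2+C\eta\|D\|^2+C\eta^{-3}z^2.
$$

**Lemma A.2 (Averaging over arbitrary large groups).** *Let $\rho_i=\|D_{i\cdot}\|^2$ and $\gamma_t=\|D_{\cdot t}\|^2$. Let $W^1$ be the restriction of $W$ to $\{(i,t):\rho_i\le\gamma_t\}$, and let $W^2=W-W^1$. With maxima over all partitions whose groups have size at least $w$,*

$$
\mathbb E\max_{Q'}\|W^1Q'\|^2\le\frac{25\|D\|^2}{pw},\qquad
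\mathbb E\max_{P'}\|P'W^2\|^2\le\frac{25\|D\|^2}{pw}.
$$

**Lemma A.3 (A rough uniform estimate).** *If $C_0$ is large enough and $m_0\ge3$, then in step (2b), $\|\tilde\Theta-\Theta\|_\infty\le\lambda$ with probability at least $1-Cm^{-3}$.*

Let $\mathcal B$ denote the bracket in (5). We show by induction on $n$ that the risk is at most $C_*\mathcal B$. Below, $C$ does not depend on $\eta,s,m_0$, while $C'$ may. We take $s\ge1$, and $m_0\ge3$ large enough that $(s+32\log m)/m\le1$ for all $m\ge m_0$.

**Base case.** Lemma A.1(a) with $\omega=2$ bounds the risk by $C\{a+B\log(3+Lm)/m\}$. In the base case, the braces in the definition of $\Psi(m)$ are at least $\frac18\wedge m_0^{-2}$. So the risk is at most $C'\mathcal B$.

From now on $n\ge8$ and $m>m_0L^r$. In particular $L\le m$, $L^2m^{-2/r}\le1$ and $1\le k^r\le m$.

**Controlling the pilot.** Each half has at least $T/3$ columns and inherits locality. It has $\lfloor n/2\rfloor\ge n/3$ measurements per entry, the same $\kappa$, and parameter $m'\ge m/6$. Its lists satisfy (4) with $(9a,6B)$ in place of $(a,B)$. By (3) and the induction hypothesis,

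$$
\mathbb E\|D\|_{\rm av}^2\le6^5C_*\mathcal B. \tag{6}
$$

Let $P$ and $Q$ group the rows and the columns according to the cells of the $k$-grid that contain their factors. Then $\Theta$ is $\omega$-flat for both. Flattening for these partitions therefore cannot increase the distance to $\Theta$.

We apply Lemmas A.1 and A.2 conditionally on $\mathcal F$, the earlier samples and the pilot. The parameters of $\mathcal Z_2,\mathcal Z_3,\mathcal Z_4$ are within absolute constant factors of $(n,p,\kappa)$.

**Controlling step (2a).** Since $Tk^{-r}\ge32\log m$, Chernoff's bound shows that $P$ and $Q$ are admissible except with probability $2m^{-3}$. The exceptional event contributes at most $8m^{-3}\le8\Psi(m)$ to the risk. Assume it does not occur.

Let $\Gamma$ be a candidate flattened for $(P',Q')$. Then

$$
(\mathrm{Id}-P)(\Theta-\Gamma)(\mathrm{Id}-Q')=[(\mathrm{Id}-P)\Theta](\mathrm{Id}-Q')-(\mathrm{Id}-P)[\Gamma(\mathrm{Id}-Q')].
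$$

Each bracket has sup norm at most $\omega$, so the left side has sup norm at most $4\omega$. The same holds with $(P',Q)$ in place of $(P,Q')$.

Apply Lemma A.1(b) with the split of Lemma A.2, using $(P,Q')$ for $W^1$ and $(P',Q)$ for $W^2$. Here $w=T/(2k^r)$, so $pw\ge s/2$. By independence of the entries, $\mathbb E\|PW^1\|^2+\mathbb E\|W^2Q\|^2\le C\|D\|^2/s$. Together with Lemma A.2, this gives $\mathbb EV^2\le C\|D\|^2/s$.

The enlarged list has $\log M\le CBN\log m$. Hence

$$
\mathbb E\|\hat\Theta-\Theta\|_{\rm av}^2\le C\Big(\eta+\frac1s\Big)\mathbb E\|D\|_{\rm av}^2+C'\Big[a+B\Psi(m)+BL^2\frac{\log m}m\Big(\frac{\log m}T\Big)^{2/r}\Big].
$$

If $T\ge m\log m$, the last term in the bracket is at most $B\Psi(m)$. Otherwise $(\log m)^3/m\le CT^{-1/2}$, so that term is at most $CBL^2T^{-5/(2r)}$. This is at most $CBL^2(T\vee pN)^{-2/r}$, because $pN<T^{5/4}$. We conclude that

$$
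\mathbb E\|\hat\Theta-\Theta\|_{\rm av}^2\le C(\eta+1/s)\,\mathbb E\|D\|_{\rm av}^2+C'\mathcal B. \tag{7}
$$

**Controlling step (2b).** First consider $\hat\Theta^Q$ for the true partition $Q$. Apply Lemma A.1(b) with $W^1=W$, $P_{jl}=0$ and $Q_{jl}=Q$. If $Q(t)$ denotes the group containing $t$, then

$$
\mathbb EV^2=\mathbb E\|WQ\|^2\le\frac Cp\sum_t\mathbb E\frac{\|D_{\cdot t}\|^2}{|Q(t)|}.
$$

By locality, $(D_{\cdot t},v_t)$ is independent of the factors of the $T'\ge\lfloor T/2\rfloor$ columns in the other half. Given $(D_{\cdot t},v_t)$, the size $|Q(t)|$ therefore dominates $1+\mathrm{Bin}(T',k^{-r})$. The reciprocal of the latter has mean at most $k^r/(T'+1)\le2p/s$. Thus $\mathbb EV^2\le C\,\mathbb E\|D\|^2/s$. Since $\omega^2\le C'L^2m^{-2/r}$, the matrix $\hat\Theta^Q$ satisfies (7).

On the event of Lemma A.3, projecting onto the balls increases no entrywise error. It also leaves every candidate within $2\lambda$ of $\Theta$ in sup norm. There are at most $m^T$ candidates. By Lemma A.1(a), the final selection multiplies the bound for $\hat\Theta^Q$ by $C$ and adds at most

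$$
C\Big(\frac1n+\lambda^2\Big)\frac{\log m}{pN}\le C\frac{\ell^3}{pN}\Big(\frac1n+L^2m^{-2/r}\Big)\le C\Psi(m).
$$

The last step uses $\ell^3/(pN)\le C(pN)^{-4/5}\le C/T\le C/m$. The complement of the event adds $Cm^{-3}$. So (7) holds in this case too.

**Closing the induction.** Choose $\eta$ and $s$ so that $6^5C(\eta+1/s)\le1/2$, where $C$ is the constant in (7). Then choose $m_0$, and finally $C_*\ge2C'$. Now (6) and (7) bound the risk by $C_*\mathcal B$. ∎

### A.1 Proof of Lemma A.1

If $\mathbb E\exp(U_j)\le1$ for all $j\in[M]$, then $\mathbb EU_{\hat\jmath}\le\log M$ for any random index $\hat\jmath$. We use this three times.

Put $\xi=Y-\Theta$. Given $\Omega$, Hoeffding's lemma shows that $\langle\xi,\Delta^j\rangle_\Omega$ is sub-Gaussian with variance proxy $\|\Delta^j\|_\Omega^2/n$. Taking $U_j=-\frac n2\langle\xi,\Delta^j\rangle_\Omega-\frac n8\|\Delta^j\|_\Omega^2$ gives

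$$
-2\,\mathbb E\langle\xi,\Delta^{\hat\jmath}\rangle_\Omega\le\tfrac12\mathbb E\|\Delta^{\hat\jmath}\|_\Omega^2+4n^{-1}\log M. \tag{8}
$$

Next, let $b^j_e\in[0,b]$ be fixed numbers. On $[0,1]$ we have $1-\exp(-x)\ge x/2$ and $\exp(x)-1\le2x$. Applied to the moment generating functions of $\sum_{e\in\Omega}b_e^j/b$, these give

$$
p\,\mathbb E\sum_eb^{\hat\jmath}_e\le2\,\mathbb E\sum_{e\in\Omega}b^{\hat\jmath}_e+2b\log M, \tag{9}
$$

$$
\mathbb E\sum_{e\in\Omega}b^{\hat\jmath}_e\le2\kappa p\,\mathbb E\sum_eb^{\hat\jmath}_e+b\log M. \tag{10}
$$

Now let $\hat\jmath$ be the selected index. Put $\Delta=\Delta^{\hat\jmath}$, $x^2=\mathbb E\|\Delta\|^2$ and $y^2=\mathbb E\|\Delta\|_\Omega^2/p$. Up to terms that do not depend on $j$, the objective equals

$$
p^{-1}\|\Delta^j\|_\Omega^2+2p^{-1}\langle\xi,\Delta^j\rangle_\Omega+\eta\|\Delta^j\|^2-2\eta\langle D,\Delta^j\rangle.
$$

Compare $\hat\jmath$ with the index minimizing $\|\Delta^j\|$, take expectations and use (8). For $0\le\eta\le1$ this gives

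$$
\tfrac12y^2+\eta x^2\le2\eta\,\mathbb E\langle D,\Delta\rangle+2\eta\|D\|z+Cz^2. \tag{11}
$$

For $\eta=0$ we get $y^2\le Cz^2$. Part (a) then follows from (9) with $b_e^j=\|\Delta_e^j\|^2$.

For part (b), note that Cauchy–Schwarz gives, for any random matrix $X$,

$$
\mathbb E|\langle D-W,X\rangle|\le\mathbb E\sum_{e\in\Omega}\frac{\|D_e\|\|X_e\|}{\pi_e}\le\|D\|\big(\mathbb E\|X\|_\Omega^2/p\big)^{1/2}. \tag{12}
$$

In particular, $\mathbb E\langle D,\Delta\rangle\le\|D\|y+\mathbb E\langle W,\Delta\rangle$.

Drop the index $\hat\jmath$ from the projections and put $R_l=(\mathrm{Id}-P_l)\Delta(\mathrm{Id}-Q_l)$. Since $\Delta-R_l=\Delta Q_l+P_l\Delta(\mathrm{Id}-Q_l)$,

$$
\langle W,\Delta\rangle\le V\|\Delta\|+\sum_l\langle W^l,R_l\rangle.
$$

Apply (12) on the set of entries that defines $W^l$, and (10) with $b=16\omega^2$. This yields

$$
\mathbb E\langle W^l,R_l\rangle\le C\|D\|\big\{(\mathbb E\|R_l\|^2)^{1/2}+z\big\}.
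$$

To bound $\|R_l\|$, let $\Delta^\circ$ keep only the entries of $\Delta$ with norm at most $\omega/\eta$. At every other entry, $4\omega\|\Delta_e\|\le4\eta\|\Delta_e\|^2$. As $R_l$ is an orthogonal projection of $\Delta$,

$$
\|R_l\|^2=\langle R_l,\Delta\rangle\le\|R_l\|\|\Delta^\circ\|+4\eta\|\Delta\|^2.
$$

Hence $\|R_l\|^2\le\|\Delta^\circ\|^2+8\eta\|\Delta\|^2$. By (9) with $b=\omega^2/\eta^2$, we also have $\mathbb E\|\Delta^\circ\|^2\le2y^2+2z^2/\eta^2$.

Substitute these bounds in (11) and divide by $\eta$:

$$
\frac{y^2}{2\eta}+x^2\le2x(\mathbb EV^2)^{1/2}+C\|D\|\Big(y+\frac z\eta+\sqrt\eta\,x\Big)+\frac{Cz^2}\eta.
$$

By the arithmetic–geometric mean inequality, the right side is at most

$$
\frac{x^2}2+\frac{y^2}{2\eta}+4\,\mathbb EV^2+C\eta\|D\|^2+C\eta^{-3}z^2.
$$

Rearranging proves (b). ∎

### A.2 Proof of Lemma A.2

Let $W_t\in\mathcal H^N$ be column $t$ of $W^1$, and put

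$$
U=\max_{\zeta\in\{\pm1\}^T}\Big\|\sum_t\zeta_tW_t\Big\|=\sup_{\|f\|\le1}\sum_t|\langle f,W_t\rangle|.
$$

For a partition $Q'$ with groups $J$ of size at least $w$,

$$
\|W^1Q'\|^2=\sum_J\frac1{|J|}\Big\|\sum_{t\in J}W_t\Big\|^2\le\frac{U^2}w.
$$

The inequality follows by giving each group an independent random sign. It remains to show that $\mathbb EU^2\le25\|D\|^2/p$.

We first bound the mean for a fixed $f$ with $\|f\|\le1$. Omit the rows and columns where $D$ vanishes. By Cauchy–Schwarz,

$$
\sum_t\mathbb E|\langle f,W_t\rangle|
\le\sum_t\Big(\frac1p\sum_{i:\rho_i\le\gamma_t}\|f_i\|^2\|D_{it}\|^2\Big)^{1/2}
\le\Big(\frac1p\sum_t\gamma_t\Big)^{1/2}\Big(\sum_i\|f_i\|^2\sum_t\frac{\|D_{it}\|^2}{\rho_i}\Big)^{1/2}
\le\frac{\|D\|}{\sqrt p}.
$$

Next we bound the fluctuation. The columns are independent. Symmetrization therefore bounds the $L^2$ norm of the supremum of the centered sum by twice that of $\sup_f\big|\sum_t\zeta_t|\langle f,W_t\rangle|\big|$, where the $\zeta_t$ are independent random signs. The contraction theorem [10, Thm. 4.12] gives, for any bounded $A\subset\mathbb R^T$,

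$$
\mathbb E\sup_{a\in A}\Big(\sum_t\zeta_t|a_t|\Big)^2\le4\,\mathbb E\sup_{a\in A}\Big(\sum_t\zeta_ta_t\Big)^2.
$$

So the fluctuation has $L^2$ norm at most $4(\mathbb E\|\sum_t\zeta_tW_t\|^2)^{1/2}\le4\|D\|/\sqrt p$. Adding the two bounds proves the claim for $W^1$. The claim for $W^2$ follows by transposition. ∎

### A.3 Proof of Lemma A.3

Since $1/p\le T\le pN$, we have $NT\le(pN)^3$ and $p^2N\ge m$. Put $\theta=C_1\ell/m$ for a large constant $C_1$. If $\theta>1$, then $\lambda\ge2$ for large $C_0$ and there is nothing to prove.

Otherwise use the $\lfloor\theta^{-1/r}\rfloor$-grid, whose cells have mass at least $\theta$. With probability at least $1-C(pN)^{-3}$, all of the following hold for $\mathcal Z_3$.

1. Each cell contains at least $N\theta/2$ row factors and $T\theta/2$ column factors.
2. Each row is sampled in some column from each cell.
3. Any two distinct columns are both sampled in some row from each cell.
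4. Every sampled entry satisfies $\|Y_e-\Theta_e\|\le\epsilon:=C\sqrt{\ell/n}$.

Item 1 follows from Chernoff's bound. Given item 1, each instance of item 2 or 3 fails with probability at most $\exp(-cC_1\ell)$, and a union bound applies. Item 4 follows from the bounded differences inequality and $\mathbb E\|Y_e-\Theta_e\|\le C/\sqrt n$.

Moving one factor within its cell changes $g$ by at most $\beta=4\sqrt rL\theta^{1/r}$. By items 2 and 4, the column $t'$ chosen for $(i,t)$ is at empirical distance at most $\beta+2\epsilon$ from $t$. If $t'\ne t$, item 3 provides a row $j$ in the cell of $i$ that is sampled in both columns. Then

$$
\|\Theta_{it}-\Theta_{it'}\|\le2\beta+\|\Theta_{jt}-\Theta_{jt'}\|\le3\beta+4\epsilon.
$$

In either case $\|\tilde\Theta_{it}-\Theta_{it}\|\le3\beta+5\epsilon\le\lambda$. ∎

## Appendix B. Proof of the upper bounds in Thms. 1 and 2

The loss never exceeds $4$, which accounts for the minimum with $1$ in both theorems. We use three further lemmas, proved in App. B.3.

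**Lemma B.1 (Average risk).** *Let $n\ge2$ and $N,T\ge1$. Suppose that, given the factors, every entry is observed independently with probability $\pi(u_i,v_t)\in[p,\kappa p]$. Keep each observed entry with probability $1/2$. There is an estimator, using only the entries kept, with*

$$
\mathbb E\|\hat\Theta-\Theta\|_{\rm av}^2\le C\big\{\Phi(p,N,T)+\Psi(p(N\wedge T))\big\}.
$$

**Lemma B.2 (From average to entrywise risk).** *Suppose a procedure uses $\mathcal F$-measurable side data and a sample given $\mathcal F$ with all $\pi_e\le1/2$, and has average risk $R$. Suppose the joint law of the factors, the sample and the side data is invariant under relabeling the rows and columns. Run the procedure after a uniformly random relabeling. Then its risk is $R$ at every entry, and at most $2R$ at a given entry that is first deleted from the sample.*

**Lemma B.3 (A nearby accurate donor).** *Let $u,u_1,\dots,u_G$ be independent and uniform on $[-1,1]^r$. Let $\epsilon_1,\dots,\epsilon_G\ge0$ be random, with $(u_j,\epsilon_j)_{j\le G}$ independent of $u$. Then*

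$$
\mathbb E\min_j\big\{\epsilon_j+L^2\|u-u_j\|_2^2\big\}\le\frac2G\sum_j\mathbb E\epsilon_j+CL^2G^{-2/r}.
$$

### B.1 Upper bound in Thm. 1

We use only the entries in $(I_0\times[T])\cup([N]\times[T_0])$. These are always observed, and their joint law with the factors does not depend on the adoption mechanism. This pattern is symmetric under transposition. It therefore suffices to attain $\chi(N_0,T)+\Psi(m)$, where $m=N_0\wedge T_0$.

Choose $I_2\subset I_0$ of size $\lceil N_0/2\rceil$, and put

$$
I_1=\{1\}\cup(I_0\setminus I_2),\qquad J_1=\{1,\dots,\lfloor T_0/2\rfloor\}\cup\{T\},\qquad J_2=[T]\setminus J_1.
$$

Then $|I_1|\asymp N_0$ and $|J_1|\asymp T_0$. Every entry of $I_1\times J_1$ except the target is observed.

**The lists.** Let $S=I\times J\subset I_1\times J_1$. The matrix on $I_2\times(J\cup J_2)$ is fully observed and has at least $T/2$ columns. By Lemmas B.1 and B.2 with $p=1$, we can estimate it with risk at most

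$$
C\big[\{\phi_r(N_0)\wedge\phi_{2r}(N_0T)\}+\Psi(m)\big]
$$

at every entry. Take the first $G=|I_2|\wedge\lceil Lm^{3/2}\rceil^r$ estimated rows and restrict them to $J$. Let $\mathcal L_S$ consist of all matrices on $S$ each of whose rows is one of these. Then $\log|\mathcal L_S|\le C|I_1|\log(3+Lm)$.

Let $\epsilon_j$ be the average squared error of estimated row $j$ on $J$. As an estimate of a row $i\in I$, its average squared error is at most $2\epsilon_j+2L^2\|u_i-u_j\|_2^2$. Lemma B.3 and (3) give

$$
\mathbb E\min_{\Gamma\in\mathcal L_S}\|\Gamma-\Theta_S\|_{\rm av}^2\le C\{\chi(N_0,T)+\Psi(m)\}.
$$

**Selection.** Suppose for the moment that the target also has measurements. Keeping each entry of $I_1\times J_1$ with probability $1/2$ gives an $(n,1/2,1)$-sample. The input is local, because $\mathcal L_S$ involves no factor of $I_1\times J_1$ other than $v_J$.

Prop. 1 applies with $B\le C$, and its middle term is at most $CL^2N_0^{-2/r}$. So the average risk on $I_1\times J_1$ is at most $C\{\chi(N_0,T)+\Psi(m)\}$. Lemma B.2, with the rows $I_2$ as side data, gives the same order of risk at the target without using its measurements. ∎

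### B.2 Upper bound in Thm. 2

The sample kept in Lemma B.1 has probabilities at most $1/2$, and its joint law with the factors is invariant under relabeling. Deleting entry $(1,1)$ gives a sample that can be formed from the data in Assumption 3. Lemma B.2 now proves the bound. ∎

### B.3 Proofs of the lemmas

**Proof of Lemma B.1.** Assume $N\ge T$. We may also assume $m=pT\ge1$, since otherwise $\Psi(m)\ge1$. Split the kept sample into a training part and a validation part. Their probability parameters are $p/4$ and $p/8$.

For a rectangle $S=I\times J$, a candidate is specified by an integer $b\in[NT]$ and by assigning a cell center of the $\lceil Lm^{3/2}\rceil$-grid to each row and column of $S$. This assigns a point of $\mathbb R^{2r}$ to each entry. The candidate's value at $e$ is the average of $Y_{e'}$ over the $b$ training entries $e'\in S$ whose points are closest to that of $e$ in $\ell_\infty$ distance. Ties are broken by index. If there are fewer than $b$ training entries, the candidate takes a default value.

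Let $\mathcal L_S$ contain all these candidates. Then $\log|\mathcal L_S|\le CN\log(3+Lm)$. The lists and the validation sample form a local input, since the data on $S$ depend only on the factors of $S$ and on independent randomness. We claim that

$$
\mathbb E\min_{\Gamma\in\mathcal L_S}\|\Gamma-\Theta_S\|_{\rm av}^2\le C(\Phi_S+m^{-3}),\qquad\text{where }\Phi_S=\Phi(p,|I|,|J|). \tag{13}
$$

Given the claim, (3) shows that (4) holds with $a=C\{\Phi(p,N,T)+m^{-3}\}$ and $B\le C$. Also $L^2(T\vee pN)^{-2/r}\le\Phi(p,N,T)$. So the lemma follows from Prop. 1.

To prove (13), we may assume $\Phi_S\le1$. Put

$$
h=\sqrt{\Phi_S}/L\le1,\qquad \nu=p\max\{|I|h^r,\ |J|h^r,\ |I||J|h^{2r}\}.
$$

If $\Phi_S=\phi_q(M)$, the two terms of $\phi_q$ give $Mh^q\ge1$ and $Mh^q\ge1/(n\Phi_S)$. Hence $\nu\ge1\vee(n\Phi_S)^{-1}$. In particular, $\nu=p(1\vee|I|h^r)(1\vee|J|h^r)$.

Consider the candidate that has $b=\lfloor\nu\rfloor$ and rounds the true factors to their cell centers. Fix an entry $e$. Let $\varrho$ be the true latent $\ell_\infty$ distance from $e$ to its $b$-th nearest training entry, with $\varrho=\infty$ if there is none.

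Let $32\le x\le2/h$. The number of rows within distance $xh$ of the row of $e$ is at least one and dominates $\mathrm{Bin}(|I|,(xh/2)^r)$. If $|I|h^r\ge1$, this number is at least $x|I|h^r/4$ except with probability $\exp(-x/16)$. The same holds for columns, and at least one of $|I|h^r,|J|h^r$ is at least one.

So, except with probability $2\exp(-x/16)$, at least $x\nu/(4p)$ entries lie within distance $xh$ of $e$. The number of training entries among them has conditional mean at least $x\nu/16\ge2\nu$. Another application of Chernoff's bound gives $\mathbb P(\varrho>xh)\le3\exp(-x/128)$. Therefore $\mathbb E(\varrho\wedge2)^2\le Ch^2$.

If $\varrho=\infty$, the loss is at most $4\le L^2(\varrho\wedge2)^2$. Otherwise the selected entries lie within true distance $\varrho+4/(Lm^{3/2})$ of $e$. The conditional squared bias is then at most $C(L^2\varrho^2+m^{-3})$, and the conditional variance is at most $C/(nb)\le C\Phi_S$. Taking expectations proves (13). ∎

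**Proof of Lemma B.2.** The first assertion follows from invariance. For the second, condition on $\mathcal F$. The sample with $e$ deleted has the law of the original sample conditioned on $e\notin\Omega$. This event has conditional probability at least $1/2$, and the loss is nonnegative. ∎

**Proof of Lemma B.3.** Call a cell of the $2^l$-grid *full* if it contains at least $G2^{-lr}/2$ of the points $u_j$. Start from the whole cube, and split a cell whenever all its $2^r$ children are full. This ends in a partition into at most $G$ full cells.

Choose $j$ uniformly among the points in the final cell containing $u$. Given $(u_j,\epsilon_j)_{j\le G}$, each index is chosen with probability at most $2/G$. This gives the first term of the bound.

The final cell containing $u$ can have level $l$ only if one of its children is not full. By Chernoff's bound,

$$
\mathbb E\|u-u_j\|_2^2\le C\sum_{l\ge0}4^{-l}\exp\big(-G2^{-(l+1)r}/8\big)\le CG^{-2/r}.\qquad∎
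$$

## Appendix C. Minimax lower bounds

Take $\pi\equiv p$ in Thm. 2. In Thm. 1, take $\tau_i=T_0$ for all $i\notin I_0$. In both cases the missingness is independent of the factors. We bound the risk from below by the smoothing term and by $\Psi$ separately, each truncated at one.

**Two-point submodel.** Following [1], let $x_0=0$ and $x_1=(1,0,\dots,0)$. For an $L$-Lipschitz function $f$ with $|f|\le1/4$, let $g(u,v)$ put mass $\frac12+f(u,v)$ on $x_1$ and the remaining mass on $x_0$. We have

$$
\|\mathbf k(x_1,\cdot)-\mathbf k(x_0,\cdot)\|^2=2\{1-\exp(-1/2)\}\in(1/2,1).
$$

Parseval's identity then shows that $g\in\mathcal M_{r,L}$.

Let $\psi_k(u)$ be the minimum of $1$ and $2k$ times the $\ell_\infty$ distance from $u$ to the boundary of its cell in the $k$-grid. It equals one on a central fraction $2^{-r}$ of each cell. We use functions

$$
f(u,v)=\delta\,\sigma(u,v)\,\psi_{k'}(u)\,\psi_k(v), \tag{14}
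$$

where $\sigma\in\{-1,0,1\}$ is constant on products of cells. The bumps vanish on cell boundaries, so $f$ is $2\delta(k+k')$-Lipschitz.

**Reduction to testing.** Let $\mathcal G$ be a $\sigma$-field containing the missingness, and let $E\in\mathcal G$. Suppose that on $E$ the following hold.

- The target value of $f$ is $\pm\delta$, with a sign that is uniform given $\mathcal G$.
- This sign and $\mathcal G$ determine the laws of all measurements.
- The sign affects at most $Z$ observed entries, where $Z$ is $\mathcal G$-measurable and $nZ\delta^2\le1$.

The two conditional laws of the data then have Kullback–Leibler divergence at most $\frac{16}3nZ(2\delta)^2\le22$. The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ [13, Lem. 2.6]. The two possible targets are at least $\delta$ apart. Hence

$$
\text{every estimator has Bayes risk at least }c\,\delta^2\,\mathbb P(E). \tag{15}
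$$

### C.1 The smoothing term

Let $\Upsilon$ be $1\wedge\Phi(p,N,T)$ for Thm. 2, and $1\wedge\chi(N_0,T)\wedge\chi(T_0,N)$ for Thm. 1. Put

$$
k=k'=\lceil16L/\sqrt\Upsilon\rceil,\qquad h=1/k,\qquad\delta=Lh/4,\qquad\Lambda=1\vee(nL^2h^2)^{-1}.
$$

Then $\Upsilon/1024\le L^2h^2\le\Upsilon/256$, and (14) is $L$-Lipschitz.

Draw the signs in (14) independently and uniformly from $\{\pm1\}$. Let $\mathcal G$ contain the factors, the missingness, and all signs except that of the target's product cell. Let $Z$ be the number of observed entries in that product cell. The bounds on $Z$ below hold conditionally on the target's two factors.

We use two facts. First, if a nonnegative integer $Z$ satisfies $Z<\Lambda$, then $nL^2h^2Z\le1$. Second, for $\epsilon\le1/2$,

$$
L^2h^2\le\epsilon\,\phi_q(M)\quad\Longrightarrow\quad Mh^q\le\sqrt{2\epsilon}\,\Lambda. \tag{16}
$$

To see (16), bound $\phi_q(M)$ by twice the larger of its two terms and rearrange.

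*MCAR.* By (16), $\mathbb EZ\le p(Nh^r+Th^r+NTh^{2r})\le\Lambda/2$. So $Z<\Lambda$ with probability at least $1/2$.

*Staggered adoption.* Write $Z\le Z'+Z''$, where $Z'$ counts the entries in $I_0\times[T]$ and $Z''$ those in $[N]\times[T_0]$. If the first summand of $\chi(N_0,T)$ is the larger, then $\mathbb P(Z'>0)\le N_0h^r\le1/4$. Otherwise, (16) with $\epsilon=1/128$ gives $\mathbb EZ'\le N_0h^r+N_0Th^{2r}\le\Lambda/4$. In both cases $\mathbb P(Z'\ge\Lambda)\le1/4$. The same argument applies to $Z''$.

In both designs, therefore, $nZ\delta^2\le1$ with probability at least $1/2$. Let $E$ be the event that this holds and that both target factors lie in the central parts of their cells. Then $\mathbb P(E)\ge4^{-r}/2$, and (15) gives the lower bound $c\Upsilon$.

### C.2 The cost of the unknown factors

Let $m=p(N\wedge T)$ for Thm. 2 and $m=N_0\wedge T_0$ for Thm. 1. After transposing if necessary, the expected number of observed entries in the target row is at most $m$. We use only this property. If $m<1$ we may replace it by $1$, since $\Psi(1)\ge1$. So assume $m\ge1$, and put

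$$
j=\big\lceil\log_2\{2(L\vee m)^{1/(4r)}\}\big\rceil,\qquad k'=2^j.
$$

Then $j\ge c\log(3+Lm)$ and $k'\le4(L\vee m)^{1/(4r)}$.

Index the cells of the $k'$-grid by the sign vectors in $\{\pm1\}^{jr}$. Number $b\le j\wedge k^r$ cells of the $k$-grid. In (14), let $\sigma(u,v)$ be the $l$-th sign of the cell of $u$ when $v$ lies in the $l$-th numbered cell, and zero otherwise. This function $f$ is fixed and may be known to the estimator.

Suppose the target's column factor lies in the $l$-th numbered cell. Let $\mathcal G$ reveal the missingness and all factors other than that of the target row. Let it also reveal the position of this row factor within its cell, and every sign of that cell except the $l$-th. The hidden sign is uniform. It affects only the $Z$ observed entries of the target row whose column factors lie in cell $l$. Given the target's factors, $\mathbb EZ\le mk^{-r}$.

If $nZ\delta^2\le1$ with conditional probability at least $1/2$, then (15) gives the lower bound

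$$
c\,bk^{-r}\delta^2. \tag{17}
$$

We make two choices of the parameters, both with $c_1=1/32$.

**Noisy measurements.** Take $k=\lfloor j^{1/r}\rfloor$, $b=k^r\asymp j$ and $\delta^2=c_1^2\{1\wedge b/(nm)\}$. Then $\mathbb E[nZ\delta^2]\le c_1^2$, so Markov's inequality gives the required event.

It remains to check the Lipschitz condition. If $L\ge m$, then $\delta k'\le4c_1L$. If $L<m$, then $b\le k'$ gives $(\delta k')^2\le c_1^2(k')^3/m\le64c_1^2$. Since $k\le k'$, the function $f$ is $L$-Lipschitz in both cases. So (17) gives

$$
c\Big\{1\wedge\frac{\log(3+Lm)}{nm}\Big\}. \tag{18}
$$

**Unobserved cells.** Take $k=\lceil(2m)^{1/r}\rceil$, $b=j\wedge k^r$ and $\delta=c_1(1\wedge Lm^{-1/r})$. Then $Z=0$ with probability at least $1/2$. Both $\delta k$ and $\delta k'$ are at most $4c_1L$, so $f$ is $L$-Lipschitz. Now (17) gives

$$
c\Big\{1\wedge\frac{\log(3+Lm)}m\Big\}\big(1\wedge L^2m^{-2/r}\big). \tag{19}
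$$

If $L\le m^{1/r}$, then $\log(3+Lm)/m\le C$. Otherwise the last factor in (19) equals one. In either case, the sum of (18) and (19) is at least $c\{1\wedge\Psi(m)\}$. Together with App. C.1, this proves the lower bounds in Thms. 1 and 2. ∎
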